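# Finding Minimum Spanning Trees with $\Theta(m\,\alpha(m,n))$ Local Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a comparison of two edge costs *local* if both edges touch one fragment of the part of the minimum spanning tree that is already known. We show that for graphs with $n$ vertices and $m\ge 2n$ edges, finding the minimum spanning tree by local comparisons takes $\Theta(m\,\alpha(m,n))$ comparisons in the worst case, where $\alpha$ is the inverse of Ackermann's function. The upper bound is deterministic, uses no soft heap, and improves on the $O(m\log\beta(m,n))$ comparisons of the local algorithm of Gabow et al. The lower bound also holds for randomized algorithms that never err, and it separates local algorithms from unrestricted ones, whose complexity is linear.

Only comparisons are counted. The bookkeeping in our algorithm takes exponential time.

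## 1 Introduction

Most classical minimum spanning tree (MST) algorithms grow the tree in pieces, and compare two edges only when both touch the same piece. We call such algorithms *local*. The algorithms of Borůvka [Bor26] and Jarník [Jar30] are local, as are the $O(m\log\log n)$ algorithms of Yao [Yao75] and of Cheriton and Tarjan [CT76]. So are the $O(m\,\beta(m,n))$ algorithm of Fredman and Tarjan [FT87] and the $O(m\log\beta(m,n))$ algorithm of Gabow et al. [GGST86], where $\beta(m,n)=\min\{i:\log^{(i)}n\le m/n\}$. (Kruskal's algorithm, which sorts all the edges, is not.) To our knowledge, no local algorithm has improved on the 1986 bound.

The later advances gave up locality. Karger, Klein and Tarjan [KKT95] reach linear expected time by solving the problem on a random subgraph. Chazelle [Chaz00] and Pettie [Pet99] reach $O(m\,\alpha(m,n))$ with a soft heap, which corrupts edge costs so that a subgraph can be assembled before its MST edges are known. Recently Khanna, Putterman and Song [KPS26] proved that $O(m)$ comparisons suffice deterministically, which by [PR02] gives linear time. (See [GHM26, §22] for an exposition.)

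Pettie's report sets the traditional method beside the one based on corruption, and analyzes the latter by counting comparisons alone. This suggests a question. *Was it necessary to leave the traditional method, and how few comparisons can it be made to use?*

We answer this up to a constant factor.

- Borůvka's algorithm can be carried out deterministically with $O(m\,\alpha(m,n))$ comparisons, all of them local (Theorem 5.1). Thus the comparison bound of [Chaz00, Pet99] needs neither corruption nor recursion. We do not give an efficient way to choose these comparisons.
- For all $2n\le m\le\binom n2$ there is a graph on which every local algorithm that never errs, randomized or not, needs $\Omega(m\,\alpha(m,n))$ expected comparisons (Theorem 8.1). This holds even if the algorithm is given the MST and has only to verify it, a task which takes $O(m)$ unrestricted comparisons [Kom85].

The second theorem is a tradeoff that applies to non-local algorithms as well: to use $o(m\,\alpha(m,n))$ comparisons on our instances, an algorithm must make $\Omega(m)$ non-local ones.

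The closest lower bounds are Tarjan's for monotone networks that evaluate paths in a tree [Tar78] and Pettie's for online MST verification [Pet06]. Both are of inverse-Ackermann type. The first applies to oblivious computations, and the second relies on the edges being unknown in advance. Our algorithms are adaptive and see the whole graph. Zadeh [Zad26] proves that unrestricted deterministic algorithms need more than $1.641m$ comparisons for large $m$. He also reports an older $\Omega(m\log\log n)$ bound of Tarjan for a particular comparison rule, which by [FT87] cannot extend to all local algorithms.

Several ingredients are borrowed. Lazy deletion from heap-ordered trees comes from [CT76], and nested Ackermann intervals from the analysis of set union [Tar75]. We choose comparisons by the weighted majority method [LW94]. Letting candidate answers select comparisons goes back to Fredman [Fre76], and Miltersen [Mil26] recently used weighted voting among candidate executions for set maxima. The random-scale argument in Section 6 follows [Dru13, FKT17].

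## 2 Local Comparisons

The input is a connected simple graph $G$ with $n\ge2$ vertices, $m$ edges and distinct edge costs. The algorithm knows $G$, and learns about the costs only by comparing pairs of them. The costlier edge *loses* the comparison. All other computation is free.

At any moment, an edge is *certified* if it belongs to the MST under every assignment of distinct costs consistent with the outcomes so far. A *fragment* is a connected component of the graph formed by all the vertices and the certified edges. A comparison is *local* if, just before it is made, some fragment contains an endpoint of each of the two edges. An algorithm is local if all its comparisons are.

The definition does not prescribe how an edge comes to be certified. Any deduction from the cut property, the cycle property or transitivity is allowed, and fragments may grow in any order.

Algorithms must always be correct, so every MST edge is certified when they halt. A randomized algorithm is a distribution over correct deterministic ones.

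## 3 Preliminaries

Logarithms are to base 2, and $f^{(x)}$ is the $x$-fold iterate of $f$. We use the same Ackermann function as [Pet99], written as
$$A_1(x)=2^x,\qquad A_i(x)=A_{i-1}^{(x)}(2)\quad(i>1),$$
and $\alpha(m,n)$ is the least $i\ge1$ with $A_i(\lceil m/n\rceil)>\log n$. Our constructions lead more directly to the variant
$$\Phi_0(x)=x+1,\qquad \Phi_i(x)=\Phi_{i-1}^{(x+1)}(x)\quad(i>0).$$
Both functions are increasing in $i$ and in $x\ge1$. Also $A_i(x)\ge2^x$ and $\Phi_2(x)\ge x2^x$.

**Lemma 3.1** *For $i\ge1$ and $x\ge2$, we have $A_i(x)\le\Phi_{i+1}(x)$ and $\Phi_i(x)\le A_{i+3}(x)$.*

**Proof:** The first inequality holds for $i=1$, and inductively $A_i(x)\le\Phi_i^{(x)}(2)\le\Phi_{i+1}(x)$.

For the second we show that $3\Phi_i(x)\le A_{i+1}(3x)$ for $i\ge0$. This is clear for $i=0$. Each application of $A_i$ at least doubles its argument, so $A_i^{(2x-1)}(2)\ge4^x\ge3x$. Inductively,
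$$3\Phi_i(x)\le A_i^{(x+1)}(3x)\le A_i^{(3x)}(2)=A_{i+1}(3x).$$
Finally $A_{i+1}(x)=A_i(A_i^{(x-1)}(2))\ge A_i(2x)$. Using this twice gives $A_{i+1}(3x)\le A_{i+3}(x)$. □

We use three standard facts.

1. Pinsker's inequality: distributions at total variation distance $\delta$ have relative entropy at least $2\delta^2$, measured in nats [CoTh06].
2. The expected depth of a random leaf of a binary tree is at least the entropy of that leaf, measured in bits [CoTh06].
3. Any $z$ vertices of a hypercube span at most $\frac12z\log z$ edges [Har76].

## 4 The Algorithm

In a round of Borůvka's algorithm every component selects its cheapest outgoing edge, and components are merged along the selected edges. An edge is *live* in a round if its endpoints are in different components when the round starts, and *dead* otherwise.

Each component will keep its edges in heap-ordered trees. If $f$ loses to $e$, we can ignore $f$ until $e$ dies. The comparison is therefore useful when $e$ lives about as long as $f$, or longer. We know neither the outcome nor the lifetimes beforehand. However, Borůvka's algorithm has few possible executions, and we can let them vote.

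A *history* is the list of selections made in all rounds under some assignment of costs to $G$.

**Lemma 4.1** *There are at most $2^{8m}$ histories.*

**Proof:** After $i$ rounds there are at most $n/2^i$ components, and their degrees sum to at most $2m$. A component of degree $d$ has $d\le2^{\,i+d/2^i}$ choices, so the next round can go in at most $2^{(in+2m)/2^i}$ ways. The product over $i\ge0$ is $2^{2n+4m}\le2^{8m}$. □

Number the rounds $r_0,r_0+1,\dots$, where $r_0=2+\lceil\log\lceil m/n\rceil\rceil$. Since $n\lceil m/n\rceil\le2m$, round $r$ starts with at most $n2^{r_0-r}\le16m/2^r$ components. For a history $h$, let $\tau_h(e)$ be one more than the last round in which $e$ is live. Then $r_0<\tau_h(e)\le r_0+\log n$.

We measure lifetimes by nested intervals. The *epoch* of order $i$ starting at $x$ is the integer interval $[x,\Phi_i(x))$. For $i>0$ it is divided into $x+1$ consecutive epochs of order $i-1$. Let $\alpha=\alpha(m,n)$ and $k=\alpha+2$. We use the epoch of order $k$ starting at $r_0$, together with its repeated subdivisions.

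This epoch contains every $\tau_h(e)$. Indeed, $\Phi_k(r_0)\ge\Phi_{\alpha+1}^{(3)}(r_0)$. The first application of $\Phi_{\alpha+1}$ gives at least $2^{r_0}\ge\lceil m/n\rceil$. By Lemma 3.1 the second gives more than $\max\{r_0,\log n\}$, and the third at least doubles this.

For a round $r<\tau$, let $\mathrm{level}(r,\tau)$ be the least $i$ such that $r$ and $\tau$ lie in one epoch of order $i$. Let $\mathrm{class}_r(\tau)$ be the first element of the epoch of order $i-1$ that contains $\tau$. For $\tau\le r$ put $\mathrm{class}_r(\tau)=0$.

**Lemma 4.2**

*(a) The function $\mathrm{class}_r$ takes at most $kr+1$ values, and $\mathrm{class}_r(\tau)\le\tau$.*

*(b) For $r<\tau$, $\mathrm{level}(r,\tau)$ lies in $\{1,\dots,k\}$ and is non-increasing in $r$.*

*(c) If $r<\tau$ and $\mathrm{class}_r(\tau)\le r'<\tau$, then $\mathrm{level}(r',\tau)<\mathrm{level}(r,\tau)$.*

**Proof:** The epoch of order $i\ge1$ containing $r$ starts at some $x\le r$, so at most $r$ of its $x+1$ parts miss $r$. Summing over $i$ gives (a). Parts (b) and (c) hold because epochs are nested intervals. □

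The next lemma supplies a pair of edges worth comparing, whichever of them turns out to be cheaper. Its proof is deferred to Section 6.

**Lemma 4.3** *Let $Z_1,\dots,Z_q$ be jointly distributed random variables with values in a set of $K$ numbers. If $q\ge2K^{50}$, there are $a\ne b$ with $\Pr[Z_a\ge Z_b]\ge\frac13$ and $\Pr[Z_b\ge Z_a]\ge\frac13$.*

Every edge has two copies, one held at each endpoint. To *link* two roots is to compare them and make the loser a child of the other. A link made in round $r$, with parent $e$ and child $f$, is *good for* a history $h$ if
$$\mathrm{class}_r(\tau_h(e))\ \ge\ \mathrm{class}_r(\tau_h(f)).$$

Each history carries a positive weight. Two roots are *balanced* if each of the two possible links between them is good for histories carrying at least a third of the total weight. Put $q_r=2(kr+1)^{50}$. Drawing $h$ in proportion to its weight and applying Lemmas 4.2(a) and 4.3, we see that any $q_r$ roots include a balanced pair. Finding the pair takes no comparisons.

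**Local-MST**$(G)$

Give every history weight 1. Make every vertex a component, holding a one-node tree for each incident edge. For $r=r_0,r_0+1,\dots$, until one component remains, perform steps (1)–(3) for each component $X$ in turn, and then step (4).

(1) While $X$ has a dead root, delete it. Its children become roots.

(2) While $X$ has at least $q_r$ roots, link a balanced pair of them, and halve the weight of every history for which the link is good.

(3) Scan the roots of $X$, without linking them, and select the cheapest.

(4) Merge components along the selected edges. Each new component inherits the trees of its parts.

**Lemma 4.4** *Local-MST is correct and local.*

**Proof:** The trees are heap-ordered and only dead edges are deleted. So in step (3) the trees of $X$ contain every edge leaving $X$, and every root leaves $X$. The outcomes thus imply that the selected edge is the cheapest one leaving $X$, and by the cut property it is certified. It follows that every component lies within a fragment. Each comparison is between two edges leaving one component. □

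## 5 The Number of Comparisons

Let $h^*$ be the history under the actual costs.

**Lemma 5.1** *At most $2mk$ links are good for $h^*$.*

**Proof:** Write $\tau=\tau_{h^*}$. Suppose that a copy $f$ becomes a child of $e$ by a good link in round $r$, and becomes a child again in round $r'$. In between, $e$ must have been deleted, so
$$r'\ge\tau(e)\ge\mathrm{class}_r(\tau(e))\ge\mathrm{class}_r(\tau(f)).$$
Only live edges are linked, so $r'<\tau(f)$. By Lemma 4.2(c), $\mathrm{level}(r',\tau(f))<\mathrm{level}(r,\tau(f))$. Hence each of the $2m$ copies is the child in at most $k$ good links. □

**Theorem 5.1** *The MST of a connected graph with $m$ edges and $n$ vertices can be found deterministically with $O(m\,\alpha(m,n))$ comparisons, all of them local.*

**Proof:** Each link halves at least a third of the total weight. After $\Lambda$ links the total is therefore at most $2^{8m}(5/6)^\Lambda$, by Lemma 4.1. The weight of $h^*$ is at least $2^{-2mk}$, by Lemma 5.1. Since $\log(6/5)>\frac14$, we get $\Lambda\le8m(k+4)$.

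The scans in round $r$ use at most $\min\{2m,\ 16mq_r/2^r\}$ comparisons. The rounds with $r\le100\log k$ contribute $O(m\log k)$. For later rounds $k^{50}\le2^{r/2}$, so $q_r/2^r\le2(2r)^{50}2^{-r/2}$, and these terms have a bounded sum. The total is $O(mk)$. □

## 6 Balanced Pairs

**Proof of Lemma 4.3:** Suppose there is no such pair. Then for all $a\neq b$, one of the events $Z_a<Z_b$ and $Z_b<Z_a$ has probability more than $\frac23$. This defines a tournament. It has no directed triangle, because three events of probability more than $\frac23$ must intersect. So it is transitive, and after renumbering,
$$\Pr[Z_a<Z_b]>\tfrac23\quad\text{for all }a<b.\tag{1}$$

Keep the first $2^d$ variables, where $d=\lfloor\log q\rfloor\ge\max\{1,72\ln K\}$. Choose a random pair $a<b$ as follows. Pick $i$ uniformly from $\{0,\dots,d-1\}$, cut the indices into $2^i$ equal intervals, and pick one of these, $I$, uniformly. Then pick $a$ uniformly from its left half $I'$ and, independently, $b$ uniformly from its right half $I''$.

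Fix any values $z_1,\dots,z_{2^d}$ of the variables. For an interval $J$, let $\mu_J$ be the distribution of the value at a uniformly random index in $J$. Let $\delta_I$ be the total variation distance between $\mu_{I'}$ and $\mu_{I''}$. Each of them is at distance $\delta_I/2$ from their average $\mu_I$, so by Pinsker's inequality, with entropy in nats,
$$\mathrm{Ent}(\mu_I)-\frac{\mathrm{Ent}(\mu_{I'})+\mathrm{Ent}(\mu_{I''})}{2}=\frac{\mathrm{KL}(\mu_{I'}\|\mu_I)+\mathrm{KL}(\mu_{I''}\|\mu_I)}{2}\ \ge\ \frac{\delta_I^2}{2}.$$
The expectation of the left side over $I$ telescopes, and is at most $(\ln K)/d\le\frac1{72}$. Hence $\mathrm E[\delta_I]\le\frac16$.

Two independent draws from $\mu_{I'}$ are strictly increasing with probability at most $\frac12$. So, given $I$, the probability that $z_a<z_b$ is at most $\frac12+\delta_I$. Overall it is at most $\frac23$. Averaging over the values of the variables contradicts (1). □

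## 7 Building the Hard Graph

The hard graph is a collection of trees with *chords* between their leaves. Suppose an algorithm works upward through the trees. To certify the edge above a subtree, it would compare each chord leaving that subtree with some cheaper edge. We arrange that at $k$ different heights, the cheaper edges then within reach are too cheap to be of use at the next of these heights. Each chord must then be compared $k$ times. An algorithm can avoid this by certifying tree edges in another order, but we will show that doing so makes it learn a comparable amount about their random costs.

Fix $2n\le m\le\binom n2$ and write $\alpha=\alpha(m,n)$. From now on let
$$k=\alpha-6,\qquad D=\lfloor m/n\rfloor\ge2.$$
We assume $k\ge128$. Smaller $\alpha$ is dealt with in the proof of Theorem 8.1.

**Grades and blocks.** We define *grades* $1,\dots,L$, nested intervals of grades called *blocks*, and positive integers $\Delta_j$ and $s_j$. Every grade $j$ is the first element of exactly one block, $B_j$.

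- $B_1=\{1,\dots,L\}$ has order $k$, and $\Delta_1=D$.
- If $B_j$ has order 0, then $B_j=\{j\}$ and $j$ is called *terminal*.
- If $B_j$ has order $i>0$, then $j$ is called *inner*. The block consists of $j$ followed by $\Delta_j$ consecutive blocks of order $i-1$, its *sub-blocks*.
- If $B_{j'}$ is a sub-block of $B_j$, then $\Delta_{j'}=s_{j'-1}/s_{j-1}$.
- $s_0=1$ and $s_j=2^{\Delta_j}s_{j-1}$.

Applied from left to right, these rules determine everything, including $L$. Let $T$ be the ordered tree of height $L$ in which every node of height $j\geq1$ has $2^{\Delta_j}$ children, and hence $s_j$ leaves below it.

**Lemma 7.1** *$T$ has at most $\log n$ leaves.*

**Proof:** Put $w_j=Ds_{j-1}$. Then $\Delta_j\le w_j$, so $w_{j+1}\le\Phi_2(w_j)$. We claim that a block $[j,j'')$ of order $i$ satisfies $w_{j''}\le\Phi_{i+2}(w_j)$. We have just seen this for $i=0$. For $i>0$, induction gives
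$$w_{j''}\le\Phi_{i+1}^{(\Delta_j)}(\Phi_2(w_j))\le\Phi_{i+1}^{(w_j+1)}(w_j)=\Phi_{i+2}(w_j).$$
By Lemma 3.1 and the minimality of $\alpha$, we get $s_L\le\Phi_{k+2}(D)\le A_{\alpha-1}(D)\le\log n$. □

Thus $T$ has fewer than $2\log n\le n$ nodes. Take as many disjoint copies of $T$ as fit in $n$ vertices, and let $\ell$ be their total number of leaves. Then $n/4\le\ell\le n$. The edges of these copies are the *tree edges*, and those between heights $j-1$ and $j$ have grade $j$. Number the nodes of each height from left to right across all the copies, starting from 0.

**Slots.** Give every leaf $D$ ordered *slots*, all belonging to $B_1$. We hand slots down to smaller blocks while maintaining the following.

**Invariant 1** *Every subtree rooted at height $j-1$ contains exactly $\Delta_j$ slots of $B_j$, and they occupy the same positions in all such subtrees.*

For an inner grade $j$, each such subtree gives the $a$-th of these slots to the $a$-th sub-block of $B_j$. A sub-block $B_{j'}$ then has exactly one slot below each node of height $j-1$, always in the same position. So it has $s_{j'-1}/s_{j-1}=\Delta_{j'}$ slots below each node of height $j'-1$, and the invariant is preserved. In the end every slot reaches one terminal grade, and it belongs to exactly those blocks that contain this grade.

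**Chords.** For each terminal grade $t$, pair the siblings numbered $2a$ and $2a+1$ at height $t-1$, for all $a$. Below each pair, join corresponding slots of $B_t$ by edges of grade $t$. These are the chords. Every slot is used once, so there are $D\ell/2$ chords.

For an inner grade $j$, let $H_j$ be the graph on the $N_j=\ell/s_{j-1}$ nodes of height $j-1$ in which each chord with grade in $B_j$ joins the ancestors of its two endpoints.

**Lemma 7.2** *Every node of $H_j$ meets exactly one chord with grade in each sub-block of $B_j$. The graph $H_j$ is a simple $\Delta_j$-regular subgraph of a hypercube.*

**Proof:** The first statement was noted above, and it gives the degree. A chord of grade $t>j$ joins nodes whose numbers differ exactly in the bit of value $s_{t-1}/s_{j-1}$. The chords at one node have different grades, so they flip different bits. □

The case $j=1$ shows that no two chords are parallel. Connect the roots of the copies and the unused vertices by a path of edges of grade $L+1$. With the tree edges this forms a spanning tree $S$. So far there are $n-1+D\ell/2<m$ edges. Add arbitrary edges of grade $L+2$ to obtain a simple graph $G$ with exactly $m$ edges.

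**Costs.** Edges of lower grade are cheaper. Within a terminal grade, tree edges are cheaper than chords. An inner grade $j$ has only tree edges. Each of them receives an independent uniform *label* from $\{1,\dots,R_j\}$, where $R_j=2^{\lfloor\Delta_j/4\rfloor}$, and edges with smaller labels are cheaper. All remaining ties are broken in a fixed order.

By the cycle property, the MST of $G$ is $S$ for every choice of labels.

## 8 The Lower Bound

Fix a deterministic algorithm, not necessarily local. Let $\sigma$ be a *transcript*, that is, a complete sequence of comparisons and outcomes, which occurs with positive probability. Let it have $C$ comparisons, of which $C'$ are not local. Everything defined in the next two paragraphs depends on $\sigma$ alone.

Fix an inner grade $j$. Call the nodes of $H_j$ *units*, and the edge from a unit to its parent its *stem*. The stems are exactly the edges of grade $j$. Let $e$ be a chord of $H_j$ whose grade lies in the sub-block $B_{j'}$. We say that $e$ is *paid at $j$* if, somewhere in $\sigma$, it loses to an edge with grade in $[j,j')$ or loses a non-local comparison. Let $P_j$ be the number of chords paid at $j$.

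List the units as $c_1,\dots,c_{N_j}$ in the order in which their stems become certified, breaking ties by number. Let $U_a$ be the set of chords of $H_j$ that are unpaid at $j$ and have both their units in $\{c_a,\dots,c_{N_j}\}$. Let $Q_a$ be the set of units connected to $c_a$ by $U_a$, including $c_a$ itself. Call $c_a$ *large* if $|Q_a|\ge2^{\Delta_j/2}$, and *small* otherwise. Let $N_j'$ be the number of large units, and put
$$Y=\sum_j N_j'\Delta_j.$$
Here and below, sums over $j$ range over the inner grades.

**Lemma 8.1** $\ C+kC'\ge kD\ell/4-Y$.

**Proof:** Every chord belongs to exactly $k$ of the graphs $H_j$, and its $k$ intervals $[j,j')$ are disjoint. So a local comparison pays for its loser at no more than one grade, and a non-local comparison at no more than $k$. Hence $\sum_jP_j\le C+kC'$.

Fix $j$. An unpaid chord has both its units in $Q_a$, where $c_a$ is the earlier of the two. For at most $N_j'\Delta_j$ chords this unit is large.

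If $a<a'$, then $Q_{a'}$ is connected by $U_a$, so it is contained in $Q_a$ or disjoint from it. Among the sets $Q_a$ of small units, the maximal ones are therefore disjoint. By Lemma 7.2 and the hypercube inequality, each such set $Q$ spans at most $|Q|\Delta_j/4$ chords. Together they span at most $N_j\Delta_j/4$.

Since $H_j$ has $N_j\Delta_j/2$ chords, we conclude that $P_j\ge N_j\Delta_j/4-N_j'\Delta_j$. Now sum over $j$, using $\sum_jN_j\Delta_j/2=kD\ell/2$. □

A transcript with many large units is improbable. We prove this in Section 9.

**Lemma 8.2** $\ \Pr[\sigma]\le2^{\,8\ell-Y/4}$.

**Theorem 8.1** *Let $2n\le m\le\binom n2$ and $\alpha=\alpha(m,n)$. There is a connected simple graph with $n$ vertices and $m$ edges, and a distribution of distinct costs under which its MST is always the same tree, with the following property. If an always-correct MST algorithm, possibly randomized, makes $C$ comparisons of which $C'$ are not local, then*
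$$\mathrm E[C]+\alpha\,\mathrm E[C']\ \ge\ \frac{m\alpha}{640}.$$
*In particular, a local algorithm makes $\Omega(m\,\alpha(m,n))$ comparisons in expectation.*

**Proof:** By averaging, it is enough to treat deterministic algorithms.

If $\alpha<134$, take any connected simple graph of the given size and any fixed costs. An edge that never loses could be the cheapest of all, so every edge outside the MST must lose. Thus $C\ge m-n+1>m/2$, which suffices.

Otherwise $k\ge128$, and we use the graph of Section 7. Transcripts are leaves of a binary decision tree, so Lemma 8.2 gives
$$\mathrm E[C]\ \ge\ \mathrm E\big[\log(1/\Pr[\sigma])\big]\ \ge\ \mathrm E[Y]/4-8\ell.$$
Combining this with Lemma 8.1,
$$5\,\mathrm E[C]+k\,\mathrm E[C']\ \ge\ (kD/4-32)\,\ell\ \ge\ kD\ell/8\ \ge\ km/64.$$
The last two steps use $kD\ge256$, $D\ge m/(2n)$ and $\ell\ge n/4$. The theorem follows because $\alpha/2\le k\le\alpha$. □

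The proof uses correctness only to know that all MST edges are eventually certified. It therefore applies equally to an always-correct algorithm that is handed the tree and asked to verify it.

## 9 The Large Units

Fix $\sigma$ and an inner grade $j$, and drop the subscript $j$ from $N$, $N'$, $\Delta$ and $R$. Let $b_a$ be the label of the stem of $c_a$.

**Lemma 9.1** *Under any labels that produce $\sigma$, there is no path from $c_a$ to its parent consisting of chords of $U_a$ (viewed as edges between units) and stems with label less than $b_a$.*

**Proof:** Let $\sigma'$ be the shortest prefix of $\sigma$ after which the stem of $c_a$ is certified. Just before each comparison of $\sigma'$, none of the stems of $c_a,\dots,c_N$ is certified. Since certified edges lie in $S$, a fragment that meets the subtree of one of these units is at that time contained in the subtree.

We claim that during $\sigma'$ a chord $e\in U_a$ loses only to edges of grade less than $j$. Let the grade $t$ of $e$ lie in the sub-block $B_{j'}$, and suppose that $e$ loses to an edge $x$ of grade at least $j$. Since $e$ is unpaid, the comparison is local and the grade of $x$ lies in $[j',t]\subseteq B_{j'}$. By locality, $x$ has an endpoint in the subtree of one of the two units of $e$. Tree edges touching that subtree have grade at most $j$, so $x$ is a chord. But by Lemma 7.2, $e$ is the only chord at that unit with grade in $B_{j'}$. This proves the claim.

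Now lower the costs of the chords in $U_a$, placing them above all edges of grade less than $j$ and below all the other edges. Every outcome in $\sigma'$ is preserved. Indeed, if the loser is in $U_a$, the other edge has grade less than $j$ by the claim. If the loser is not in $U_a$, its cost is unchanged and the other cost has not risen.

A path as in the statement extends, by tree edges of grade less than $j$, to a walk in $G$ between the ends of the stem of $c_a$. Under the new costs every edge of this walk is cheaper than the stem. The stem is then outside the MST, although $\sigma'$ certifies it. This is a contradiction. □

**Proof of Lemma 8.2:** We show that the labels of most large units can be deduced from the other labels. For $1\le\lambda\le R$, let $\Gamma_a^\lambda$ be the graph on all units and their parents whose edges are the chords of $U_a$ and the stems of those $c_{a'}$ with $a'>a$ and $b_{a'}\le\lambda$. Let $\theta_a$ be the least $\lambda$ for which $\Gamma_a^\lambda$ connects $c_a$ to its parent, or $\infty$ if there is none. Given $\sigma$, the value $\theta_a$ is determined by $b_{a+1},\dots,b_N$.

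Consider labels that produce $\sigma$. By Lemma 9.1, $b_a\le\theta_a$ for all $a$. Call $c_a$ *exceptional* if it is large and $b_a<\theta_a$. Put $M=2^{\Delta/2}>1$. We claim that at most $2N/M$ exceptional units have any one label $\lambda$.

To see this, start with no edges and build $\Gamma_N^\lambda,\dots,\Gamma_1^\lambda$ one edge at a time. After reaching $\Gamma_a^\lambda$, add the stem of $c_a$ if $b_a\le\lambda$. Call a component *big* if it contains a parent or at least $M$ units. At the start the big components are the $N/2^\Delta\le N/M$ parents. Their number rises only when two components that are not big merge into a big one. This happens at most $N/M$ times, since each time at least $M$ units enter a big component for the first time. On the other hand, the stem of an exceptional unit with label $\lambda$ joins two different big components, and so lowers their number. The claim follows.

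There are thus at most $2NR/M$ exceptional units. The vector $(b_1,\dots,b_N)$ is determined by the set of exceptional units together with the labels of the small and exceptional units: going from $a=N$ down to $1$, each remaining label equals $\theta_a$. So the fraction of the $R^N$ label vectors that can occur with $\sigma$ is at most
$$2^N R^{\,2NR/M-N'}\ \le\ 2^{3N}R^{-N'}\ \le\ 2^{\,4N-N'\Delta/4}.$$
Here we used $R\log R\le R^2\le M$ and $\log R\ge\Delta/4-1$.

The labels of different grades are independent, so $\Pr[\sigma]$ is at most the product of these bounds over the inner grades. Since $s_j\ge2s_{j-1}$, we have $\sum_jN_j\le2\ell$, and the product is at most $2^{8\ell-Y/4}$. □

## 10 Conclusion

Pettie [Pet99] mentioned, and doubted, the possibility that $\Theta(m\,\alpha(m,n))$ is the complexity of the MST problem. His doubt was justified for unrestricted algorithms, but this is exactly the comparison complexity of local ones for $m\ge2n$. We do not know whether a local algorithm can attain the same bound in total running time. The transformation of [PR02] turns decision trees into fast algorithms, but it makes non-local comparisons of its own.

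## References

[Bor26] O. Borůvka. O jistém problému minimálním. *Práce Moravské Přírodovědecké Společnosti* 3 (1926), pp. 37–58.

[Chaz00] B. Chazelle. A minimum spanning tree algorithm with inverse-Ackermann type complexity. *J. ACM* 47 (2000), pp. 1028–1047.

[CoTh06] T. M. Cover, J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[CT76] D. Cheriton, R. E. Tarjan. Finding minimum spanning trees. *SIAM J. Comput.* 5 (1976), pp. 724–742.

[Dru13] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory* 5 (2013).

[FKT17] U. Feige, T. Koren, M. Tennenholtz. Chasing ghosts: competing with stateful policies. *SIAM J. Comput.* 46 (2017).

[Fre76] M. L. Fredman. How good is the information theory bound in sorting? *Theoret. Comput. Sci.* 1 (1976), pp. 355–361.

[FT87] M. L. Fredman, R. E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. *J. ACM* 34 (1987), pp. 596–615.

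[GGST86] H. N. Gabow, Z. Galil, T. Spencer, R. E. Tarjan. Efficient algorithms for finding minimum spanning trees in undirected and directed graphs. *Combinatorica* 6 (1986), pp. 109–122.

[GHM26] I. Gholami, M. Hajiaghayi, D. Mittal. Linear minimum cut and near-linear single-source shortest paths. arXiv:2611.34911, 2026.

[Har76] S. Hart. A note on the edges of the $n$-cube. *Discrete Math.* 14 (1976), pp. 157–163.

[Jar30] V. Jarník. O jistém problému minimálním. *Práce Moravské Přírodovědecké Společnosti* 6 (1930), pp. 57–63.

[KKT95] D. R. Karger, P. N. Klein, R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM* 42 (1995), pp. 321–328.

[Kom85] J. Komlós. Linear verification for spanning trees. *Combinatorica* 5 (1985), pp. 57–65.

[KPS26] Khanna, Putterman, Song. A deterministic linear time algorithm for minimum spanning tree. Preprint, 2026.

[LW94] N. Littlestone, M. K. Warmuth. The weighted majority algorithm. *Inform. and Comput.* 108 (1994), pp. 212–261.

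[Mil26] P. B. Miltersen. A deterministic algorithm for finding set maxima using $O(n\log\log n)$ comparisons. arXiv:2612.43638, 2026.

[Pet99] S. Pettie. Finding minimum spanning trees in $O(m\,\alpha(m,n))$ time. Tech. Report TR99-23, Univ. of Texas at Austin, 1999.

[Pet06] S. Pettie. An inverse-Ackermann type lower bound for online minimum spanning tree verification. *Combinatorica* 26 (2006), pp. 207–230.

[PR02] S. Pettie, V. Ramachandran. An optimal minimum spanning tree algorithm. *J. ACM* 49 (2002), pp. 16–34.

[Tar75] R. E. Tarjan. Efficiency of a good but not linear set union algorithm. *J. ACM* 22 (1975), pp. 215–225.

[Tar78] R. E. Tarjan. Complexity of monotone networks for computing conjunctions. *Ann. Discrete Math.* 2 (1978), pp. 121–133.

[Yao75] A. C. Yao. An $O(|E|\log\log|V|)$ algorithm for finding minimum spanning trees. *Inform. Process. Lett.* 4 (1975), pp. 21–23.

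[Zad26] R. B. Zadeh. Lowerbound for minimum spanning tree. arXiv:2611.40522, 2026.
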